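# QUERY-OPTIMAL PREFERENCE-BASED REINFORCEMENT LEARNING FROM COMPARISONS OF FEASIBLE TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polyhedral elicitation learns a linear reward exponentially fast if every cutting hyperplane can be posed as a comparison of two trajectories. We determine the best possible rate when the learner may show only trajectories that the environment can produce. Consider $d\ge3$ reward features, deterministic transitions, a random initial state and $N$ adaptive error-free comparisons. The minimax suboptimality is $\Theta(N^{-1-2/(d-2)})$ if compared trajectories must share their initial state, and $\Theta(N^{-2-2/(d-2)})$ if they need not. The constants depend only on $d$, and there are no logarithmic gaps. Exponential convergence is therefore impossible in general, and comparing across initial states gains exactly one factor of $N$. The random start is the cause: with a single initial state, we show that $O(d^3\log(d/\varepsilon))$ feasible comparisons give an $\varepsilon$-optimal policy.

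## 1 INTRODUCTION

In preference-based reinforcement learning (PbRL), a decision-maker (DM) compares trajectories instead of specifying a reward. If the reward is linear and the answers are correct, each comparison confines the reward parameter to a halfspace. The Vertical Cutting Method for a Cuboid (VCMC) of Anonymous (n.d.) chooses these halfspaces by coordinate bisection and obtains exponentially small suboptimality.

VCMC first selects a hyperplane and then looks for two feasible trajectories that realize it, through problems (7) and (8) of that paper. Its analysis presumes that such a pair always exists, which the stated assumptions do not ensure. This raises the question studied here: *how fast can any method converge using only the cuts that the MDP supplies?*

Table 1: Queries needed for suboptimality $\varepsilon$, for fixed $d\ge3$. The last three rows assume deterministic transitions.

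| Setting | Earlier work | This paper |
|---|---|---|
| Every cut available | $O(\log\frac1\varepsilon)$ (Nanongkai et al., 2012; Ge et al., 2024; VCMC) | |
| One initial state, feasible pairs | $O(\log^2\frac1\varepsilon\,\log\log\frac1\varepsilon)$ (Zhang et al., 2023, applied to a net) | $O(\log\frac1\varepsilon)$ |
| Random start, pairs with a common start | | $\Theta(\varepsilon^{-(d-2)/d})$ |
| Random start, all feasible pairs | | $\Theta(\varepsilon^{-(d-2)/(2d-2)})$ |

Earlier work falls into three groups. Methods that design their queries freely include those in the first row and that of Wei et al. (2026). Methods restricted to existing items select the best element of one set (Zhang et al., 2023; Cohen-Addad et al., 2025; Zilberstein et al., 2026), building on the inference technique of Kane et al. (2017). A policy, however, must select an element for every initial state. Finally, in active learning of halfspaces the worst-case error probability cannot beat order $1/N$ (Dasgupta, 2005). Suboptimality weights each error by its margin, and we know of no earlier determination of its rate.

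Two challenges arise.

**Challenge 1: Which comparisons certify a policy?** The reward parameter may be unidentifiable, so we cannot aim to shrink the ambiguity set to a point. We instead certify a candidate policy. The proof combines the approximation theorem of Dudley (1974), an inference argument adapted from Kane et al. (2017), and the duality between caps of a convex body and of its polar used by Arya et al. (2022). The main new tool, Lemma A.3, interpolates between the first two.

**Challenge 2: How is a certificate found without knowing the reward?** We test certificates in the greedy order of Hegedüs (1995), under which a late failure eliminates many hypotheses. All failures together then cost a constant multiple of one certificate. Cohen-Addad et al. (2025) give a related reduction from optimization to certification.

The contributions are:

- A deterministic method attaining the last two rates of Table 1, uniformly over the numbers of states and actions.
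- Matching lower bounds for all randomized methods, and a single MDP on which exponential convergence fails.
- Exponential convergence for one initial state, with no richness assumption on the trajectories.

Section 2 states the problem and the main theorem, Section 3 develops the method, and Section 4 gives the hard instances. Proofs are in the appendices.

## 2 PbRL WITH FEASIBLE QUERIES

### 2.1 Markov Decision Process with Preferences

We consider a known MDP with countable state and action spaces, horizon $T$, discount factor $\gamma$, initial distribution $\rho$ and feature map $\phi$. A trajectory has feature vector $z=\sum_{t<T}\gamma^t\phi(s_t,a_t,s_{t+1})\in\mathbb R^d$ and return $\theta^{\star\top}z$. The unknown parameter lies in
$$\Theta_0=\{\theta\in[0,1]^d:\mathbf 1^\top\theta=1\}.$$
Let $\mathcal Z_s$ be the set of feature vectors of feasible trajectories from the initial state $s$.

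**Assumption 2.1.** Transitions are deterministic, and $\|z\|_2\le1$ for every feasible trajectory.

The norm bound only fixes the scale. Policies may be randomized and history-dependent, so
$$\mathrm{SubOpt}_\theta(\pi)=\mathbb E_{s\sim\rho}\sup_{z\in\mathcal Z_s}\theta^\top z-\mathbb E_\pi[\theta^\top z].$$

### 2.2 Feasible Pairwise Comparisons

A query is an ordered pair of feasible trajectories, which we identify with $w=z^A-z^B$. In the *same-start* model the two trajectories share their initial state, as in Zhu et al. (2023). In the *cross-start* model any pair is allowed. We put $\kappa=1$ in the first model and $\kappa=2$ in the second.

**Assumption 2.2.** The DM answers $\delta=1$ if $\theta^{\star\top}w\ge0$, and $\delta=-1$ otherwise.

After $N$ queries the ambiguity set is $\Theta_N=\{\theta\in\Theta_0:\delta_i\theta^\top w_i\ge0,\ i\le N\}$.

**Remark 2.3.** With random transitions, noiseless comparisons are known to be insufficient (Knox et al., 2024). For example, let one action yield $(\frac13,\frac23,\dots,\frac23)/\sqrt d$, and let another yield $0$ or $\mathbf 1/\sqrt d$ with equal probability. All parameters rank the three trajectories alike, but $e_1$ and $e_2$ prefer different actions.

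### 2.3 Minimax Rates

In either query model, define
$$R_N=\sup_{\text{MDP}}\ \inf_{\text{method}}\ \sup_{\theta^\star\in\Theta_0}\mathbb E\,\mathrm{SubOpt}_{\theta^\star}(\hat\pi).$$
A method may be randomized. It asks at most $N$ adaptive queries and returns a policy $\hat\pi$.

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, for each $d\ge3$ there are $c_d,C_d>0$ such that, for all $N\ge1$,*
$$c_d\,N^{-\kappa-2/(d-2)}\le R_N\le C_d\,N^{-\kappa-2/(d-2)}.$$

This follows from Theorems 3.4 and 4.1. The Ant-v5 task used to test VCMC has a random reset, deterministic dynamics and $d=4$. The worst-case rates for tasks of this type are $N^{-2}$ and $N^{-3}$. We make no claim that Ant-v5 itself is a worst case.

Unless stated otherwise, implied constants depend only on $d$.

## 3 CERTIFICATE CUTTING METHOD

### 3.1 Generation of a Finite Query Pool

Fix $\xi\in(0,\frac12)$. For each $s$, choose a $\xi$-net $Z_s\subseteq\mathcal Z_s$ with at most $(3/\xi)^d$ elements. Let $z_s(\theta)$ be the first maximizer of $\theta^\top z$ in a fixed enumeration of $Z_s$. Let $\pi_\theta$ be the policy that follows the corresponding trajectory from $s$.

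**Lemma 3.1.** *There is a distribution $\hat\rho$ on $O(\xi^{-3})$ initial states such that, for all $\theta,\bar\theta\in\Theta_0$,*
$$\mathrm{SubOpt}_\theta(\pi_{\bar\theta})\le3\xi+\mathrm{Reg}_{\bar\theta}(\theta),\qquad \mathrm{Reg}_{\bar\theta}(\theta):=\mathbb E_{s\sim\hat\rho}\max_{z\in Z_s}\theta^\top\big(z-z_s(\bar\theta)\big).$$

The pool $\mathcal W$ consists of all allowed queries among the sets $Z_s$ with $s\in\operatorname{supp}\hat\rho$.

### 3.2 Algorithm

A *certificate at $\bar\theta$* is a set $\Gamma\subseteq\{w\in\mathcal W:\bar\theta^\top w\ge0\}$. A parameter $\theta$ *satisfies* $\Gamma$ if $\theta^\top w\ge0$ for all $w\in\Gamma$.

Initially, let $V\subset\Theta_0$ contain one parameter for each attainable sign vector $(\operatorname{sign}\theta^\top w)_{w\in\mathcal W}$. The method proceeds in rounds, keeping $V$ from one round to the next.

**Algorithm 1: One round of certificate cutting**

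1. Choose $\bar\theta\in\Theta_0$ such that every closed halfspace containing $\bar\theta$ contains at least $|V|/d$ points of $V$. Such a point exists by the centerpoint theorem.
2. Generate a certificate $\Gamma$ at $\bar\theta$.
3. Ask the remaining $w\in\Gamma$ that maximizes $|\{\theta\in V:\theta^\top w<0\}|$. Delete from $V$ every parameter that would have answered differently.
4. If the answer was $-1$, the round *fails*. Otherwise return to Step 3. The round *succeeds* when $\Gamma$ is exhausted.

**Lemma 3.2.** *If all certificates have size at most $k$, where $k\ge4$, then the failed rounds together use at most $\max\{d,k/\ln k\}\cdot d\ln(2|\mathcal W|+1)$ queries.*

### 3.3 Certificate Generation

**Theorem 3.3.** *Let $d\ge3$. For every $\bar\theta\in\Theta_0$ and integer $n\ge2$, there is a certificate at $\bar\theta$ of size $O(n)$ such that every $\theta\in\Theta_0$ satisfying it has*
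$$\mathrm{Reg}_{\bar\theta}(\theta)=O\big(n^{-\kappa-2/(d-2)}\big).$$

The exponent has the following interpretation. With $n$ cuts, the set of parameters that rank trajectories as $\bar\theta$ does can be approximated to relative error $n^{-2/(d-2)}$. Another $n$ cuts confine mistakes to initial states of mass about $1/n$. Cross-start comparisons further confine them to trajectories whose returns differ by about $1/n$.

### 3.4 Convergence of the Learned Policy

**Theorem 3.4.** *Let $d\ge3$ and $\xi=n^{-4}$. Run Algorithm 1 with the certificates of Theorem 3.3 until a round succeeds, and return $\pi_{\bar\theta}$. This uses $O(n)$ queries, and*
$$\mathrm{SubOpt}_\theta(\pi_{\bar\theta})=O\big(n^{-\kappa-2/(d-2)}\big)$$
*for every $\theta$ in the final ambiguity set.*

In particular, minimizing worst-case suboptimality over that set also attains the optimal rate. We do not claim this for the policy that maximizes worst-case return.

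When the start is fixed, different certificates restore exponential convergence.

**Theorem 3.5.** *Suppose that $\rho$ is a point mass, $d\ge2$ and $0<\varepsilon<1$. A deterministic method finds an $\varepsilon$-optimal policy with $O(d^3\log(d/\varepsilon))$ feasible queries, where the constant is absolute.*

## 4 HARD INSTANCES

Let $d\ge3$, and let $p_1\ge p_2\ge\dots>0$ be a finite or infinite sequence with sum one. Put $r_i=c\,p_i^{1/(d-2)}$. Choose unit vectors $x_1,x_2,\ldots\in\mathbb R^{d-1}$ with $\|x_i-x_j\|\ge2r_j$ for $j<i$. This can be done greedily when $c\le1$ is small enough in terms of $d$, because the excluded caps have total measure $O(\sum_jr_j^{d-2})=O(c^{d-2})$.

The functions $g_i(x)=\langle x_i,x\rangle-1+r_i^2$ then satisfy
$$g_i(x_i)=r_i^2,\qquad -2\le g_i(x_j)\le-r_i^2\quad(j\ne i).\tag{1}$$

Let $U:\mathbb R^{d-1}\to\mathbf 1^\perp$ be a linear isometry. For $\|x\|\le1$, set $\theta(x)=(\mathbf 1+Ux)/d\in\Theta_0$. The feature vector $\alpha\mathbf 1+dUy$ has return $\alpha+\langle y,x\rangle$ under $\theta(x)$, so we may specify features through their returns.

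The MDP has horizon one and starts in state $i$ with probability $p_i$. With $o_i=2p_i+4\sum_{j<i}p_j$, its two actions have these returns:

| Model | Action 0 | Action 1 |
|---|---|---|
| Same-start | $0$ | $g_i(x)/(5d)$ |
| Cross-start | $o_i/(5d)$ | $(o_i+p_ig_i(x))/(5d)$ |

Every feature vector has norm at most $(4\sqrt d+d)/(5d)\le1$. Disjoint caps are the classical obstruction to active learning (Dasgupta, 2005). The offsets make the additional comparisons uninformative, in the spirit of the lower bounds of Kane et al. (2017).

**Theorem 4.1.** *If this MDP has at least $2N+2$ initial states, every method with $N$ queries has*
$$\sup_{\theta^\star}\mathbb E\,\mathrm{SubOpt}_{\theta^\star}(\hat\pi)\ge\frac{c^2}{10d}\,p_{2N+2}^{\,\kappa+2/(d-2)}.$$

Uniform weights on $2N+2$ states give the lower bound in Theorem 2.4. The weights $p_i\propto1/(i\ln^2(i+1))$ give one MDP with lower bound $\Omega((N\ln^2N)^{-\kappa-2/(d-2)})$ for all $N\ge2$. This MDP has bounded linear rewards and error-free answers. The exponential guarantee for VCMC therefore needs an additional hypothesis, such as feasibility of its cuts.

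## 5 CONCLUSION

With feasible queries, the worst-case rate depends on where randomness enters the MDP. Convergence is exponential if there is none and polynomial if only the start is random. It can fail altogether if transitions are random. In the middle case we found the exact order in both query models. These results concern query complexity in a known model. Efficient computation and the best dependence on $d$ remain open.

## REFERENCES

Anonymous. Query-efficient preference-based robust reinforcement learning from pairwise comparisons. Manuscript under review, n.d.

R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms*, 2022.

V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

S. Dasgupta. Coarse sample complexity bounds for active learning. *NIPS*, 2005.

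R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

L. Ge, B. Juba, and Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.

T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

W. B. Knox et al. Models of human preference for learning reward functions. *TMLR*, 2024.

D. Nanongkai, A. Lall, A. Das Sarma, and K. Makino. Interactive regret minimization. *SIGMOD*, 2012.

J. Wei, J. Liu, and H. Xu. Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. arXiv:2606.13418, 2026.

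G. Zhang, N. Tatti, and A. Gionis. Finding favourite tuples on data streams with provably few comparisons. *KDD*, 2023.

B. Zhu, M. Jordan, and J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*, 2023.

I. Zilberstein, I. Anagnostides, Z. W. Sollie, A. Kilic, and T. Sandholm. Preference elicitation for policy optimization and application to aligning heart transplantation with human values. arXiv:2608.28620, 2026.

## A GEOMETRIC TOOLS

Write $\mathbb B$ for the Euclidean unit ball, $|K|$ for volume, and $K^\circ=\{p:\langle p,x\rangle\le1\ \forall x\in K\}$. Besides the theorems of Helly, Carathéodory and John, we use three facts.

- **Dudley's theorem.** If $K\subset\mathbb R^m$ is compact and convex, $\mathbb B\subseteq K\subseteq R\mathbb B$ and $0<h\le1$, then some polytope with $O_{m,R}(h^{-(m-1)/2})$ facets lies between $K$ and $(1+h)K$.
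- **Slab bound.** If an affine function $f$ has range of length $\omega>0$ on a convex body $K\subset\mathbb R^m$, then $|K\cap f^{-1}(I)|\le m|K||I|/\omega$ for every interval $I$. Indeed, $K$ contains the cones joining any level section to a maximizer and a minimizer of $f$, which bounds the area of that section.
- **Sign vectors.** Any $M$ linear forms on $\mathbb R^d$ have at most $(2M+1)^d$ sign vectors.

### A.1 Inference Along a Sequence

**Lemma A.1.** *Let $E\subset\mathbb R^r$ be an origin-symmetric convex body containing all differences of a finite sequence $z_1,z_2,\ldots$, and let $0<\sigma\le\frac12$. There is a subsequence $y_0=z_1,y_1,\dots,y_k$, with $k=O(r\log(r/\sigma))$ and an absolute constant, that has the following property. Suppose $\ell$ is linear and $\ell(y_0)\ge\dots\ge\ell(y_k)$. If $y_j$ is the last selected term at or before a term $z$, then*
$$|\ell(z-y_j)|\le\tfrac12\ell(y_0-y_j)+\sigma\max_E\ell.\tag{2}$$
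*In particular, $\ell(z)\le\ell(z_1)+\sigma\max_E\ell$.*

*Proof.* Put $w_i=y_{i-1}-y_i$ and $E_j=\sigma E+\sum_{i=1}^j[-w_i/2,w_i/2]$. Select as $y_{j+1}$ the first later term $z$ with $y_j-z\notin E_j$. Inequality (2) follows because its right side equals $\max_{E_j}\ell$.

Since $E_j$ is symmetric and omits $w_{j+1}$, its chords parallel to $w_{j+1}$ are shorter than $2\|w_{j+1}\|$. Passing to $E_{j+1}$ lengthens each by $\|w_{j+1}\|$, so $|E_{j+1}|\ge\frac32|E_j|$. Also $E_k\subseteq(\sigma+k/2)E$. Hence $(3/2)^k\le(1+k/(2\sigma))^r$, which gives the bound on $k$. ∎

### A.2 Caps and Polar Caps

**Lemma A.2.** *Let $P\subset\mathbb R^m$ be a convex body with $0$ in its interior. Let $f$ be affine, with $-1\le f(0)<0$ and $t=\max_Pf\in(0,1]$. For $P'=P\cap\{f\le0\}$,*
$$|P\setminus P'|\cdot|P'^\circ\setminus P^\circ|=\Omega_m(t^{m+1}).$$

*Proof.* By John's theorem, $X=P\cap\{f\ge0\}$ lies in a simplex of volume $O(|X|)$. The map from the coefficients of an affine function to its values at the vertices has determinant $O(|X|)$ in absolute value. So the affine functions $e$ with $|e|\le t/4$ on $X$ fill volume $\Omega(t^{m+1}/|X|)$ in coefficient space.

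For such an $e$, let $g=f-t/2+e$. Then $g>0$ at a maximizer $x_0$ of $f$, and $g<0$ on $P\cap\{f=0\}$. Every segment from $x_0$ to $P'$ meets the latter set, so $g<0$ on $P'$.

The segment from $x_0$ to $0$ meets that set at $(1-\lambda)x_0$, where $\lambda=t/(t-f(0))\ge t/2$. Thus
$$\lambda|e(0)|\le|e((1-\lambda)x_0)|+|e(x_0)|\le t/2,$$
which gives $|e(0)|\le1$ and $g(0)\ge-3$. Consequently $g(x)=a(\langle p,x\rangle-1)$ with $0<a\le3$ and $p\in P'^\circ\setminus P^\circ$. Functions of this form fill volume $O(|P'^\circ\setminus P^\circ|)$. Comparing the two volumes proves the claim. ∎

### A.3 Ladders

Let $m\ge2$ and $\beta=2/(m-1)$. Fix a convex body $C\subset\mathbb R^m$ with $\mathbb B\subseteq C\subseteq m\mathbb B$. Constants in this subsection depend only on $m$.

A *cut* is an affine inequality valid on $C$. A set of cuts *forces* a property if every point satisfying them has that property.

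A *ladder* is a finite set $\mathcal L$ of affine functions, totally ordered pointwise on $C$, whose largest member is the zero function and whose members satisfy $f(0)\ge-1$. Its *defect* $D=\max_{f\in\mathcal L}f$ is convex, nonnegative and zero on $C$. For $h\ge0$ and $f\in\mathcal L$,
$$f((1+h)y)=(1+h)f(y)-hf(0)\le(1+h)f(y)+h.\tag{3}$$

**Lemma A.3.** *Let $b\ge1$, $q\ge2$ and $\eta=b^{-\beta}/q$. Given at most $b$ ladders, $O(b\log q)$ cuts force all their defects to be at most $\eta$.*

*Proof.* Put $h=b^{-\beta}$ and $v=h^{(m+1)/2}=h/b$. Dudley's theorem gives $O(b)$ cuts defining a polytope $P_0\subseteq(1+h)C$. For a ladder member $f$, let $Y_f=\{y\in C:f(y)\ge-h\}$. By (3),
$$f\le h\text{ on }P_0,\qquad P_0\cap\{f\ge0\}\subseteq(1+h)Y_f.\tag{4}$$
Call $f$ *wide* if $|Y_f|>q^mv$, *narrow* if $|Y_f|<q^{-m-1}v$, and *regular* otherwise.

*Regular members.* Let $f_1\ge f_2\ge\cdots$ be the regular members of one ladder, and put $Y=Y_{f_1}$. Each $f_i$ takes values in $[-h,0]$ on $Y_{f_i}\subseteq Y$, and $|Y_{f_i}|\ge q^{-2m-1}|Y|$. The slab bound gives $|f_i|\le h+mq^{2m+1}h$ on $Y$. By (3), $|f_i|\le\Lambda:=(3+2mq^{2m+1})h$ on $(1+h)Y$.

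Apply Lemma A.1 in the space of affine functions, with
$$E=\{g:|g|\le2\Lambda\text{ on }(1+h)Y\},\qquad\sigma=\eta/(2\Lambda).$$
Add the $O(\log q)$ cuts $0\ge y_0(x)\ge\dots\ge y_k(x)$. If $x\in(1+h)Y$ satisfies them, taking $\ell$ to be evaluation at $x$ gives $f_i(x)\le\eta$ for all $i$. At points of $P_0$ outside $(1+h)Y$, every $f_i$ is negative by (4). Over all ladders, this uses $O(b\log q)$ cuts.

*Wide and narrow members.* Start from $P=P_0$. While some wide or narrow $f$ exceeds $\eta$ at a point $x_0\in P$, replace $P$ by $P'=P\cap\{f\le0\}$. It remains to count these steps.

The sets $P\setminus P'$ are disjoint subsets of $(1+h)C\setminus C$. The sets $P'^\circ\setminus P^\circ$ are disjoint subsets of $C^\circ\setminus(1+h)^{-1}C^\circ$. Both shells have volume $O(h)$.

If $f$ is wide, consider $(1-\frac1{2q})x_0+\frac1{2q}Y_f\subseteq P$. On this set $f\ge\frac34\eta-\frac h{2q}=\eta/4>0$. Hence $|P\setminus P'|\ge2^{-m}v$.

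If $f$ is narrow, (4) gives $|P\setminus P'|\le2^mq^{-m-1}v$. Also $f(0)<0$, since $f$ is nonzero and $f\le0$ on $\mathbb B$. Lemma A.2 yields
$$|P'^\circ\setminus P^\circ|=\Omega(\eta^{m+1}q^{m+1}/v)=\Omega(v).$$

Each step therefore uses volume $\Omega(v)$ in one of the shells. There are $O(h/v)=O(b)$ steps. ∎

**Lemma A.4.** *Let $D$ be the defect of a random ladder with finitely many possible values, and let $b,q,\eta$ be as above. Then $O(b\log^2q)$ cuts force $\mathbb E\min\{D(x),\eta\}=O(\eta/b)$.*

*Proof.* For $i\ge0$, put $\eta_i=4^{-i}\eta$ and $p_i=2^i/b$. It suffices to force
$$\Pr(D(x)>3\eta_i)\le(m+1)p_i\qquad(i\ge1),\tag{5}$$
since then $\int_0^\eta\Pr(D(x)>u)\,du\le\sum_{i\ge1}3\eta_{i-1}(m+1)p_i=O(\eta/b)$. Only indices with $p_i<1$ need attention. Fix one.

*Step 1: a sufficient polytope.* Let $Q=[-m,m]^m$ and
$$K=\operatorname{conv}\{x\in Q:\Pr(D(x)>\eta_i)\le p_i\}.$$
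This set is compact and contains $C$. Carathéodory's theorem and convexity of $D$ give $\Pr(D(y)>\eta_i)\le(m+1)p_i$ for $y\in K$. Choose a polytope $\Pi$ between $K$ and $(1+\eta_i)K$ with $F=O(b(4^iq)^{1/\beta})$ facets. By (3), every $x\in\Pi$ satisfies (5).

*Step 2: a sample implies most facets.* We use the sampling argument of Gärtner & Welzl (2001). Draw a batch of $t=\lceil2m/p_i\rceil$ independent ladders. Let $R$ be the subset of $Q$ on which all their defects are at most $\eta_i$. For a facet inequality $\langle a,x\rangle\le1$ of $\Pi$, let $x^*$ maximize $\langle a,x\rangle$ over $R$, with lexicographic tie-breaking.

Consider the same optimization with $t+1$ ladders. The points of $Q$ strictly better than its optimum form a convex set. By Helly's theorem, at most $m$ ladder constraints suffice to exclude that set. So at most $m$ constraints change the optimum when deleted individually. By symmetry, a fresh ladder has $D(x^*)>\eta_i$ with overall probability at most $m/(t+1)$.

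If the facet inequality fails somewhere on $R$, then $x^*\in Q\setminus K$. Given such a batch, a fresh ladder has $D(x^*)>\eta_i$ with probability greater than $p_i$. By Markov's inequality, such batches have probability at most $\frac12$.

Take $\nu=O(i+\log q)$ independent batches, with $\nu\ge1$ and $F2^{-\nu}\le b2^{-i}$. For some outcome, all but at most $b2^{-i}$ facet inequalities are implied by one of the batches.

*Step 3: the cuts.* Add the remaining facet inequalities and those of $Q$. Apply Lemma A.3 to the $t\nu\ge b2^{-i}$ sampled ladders, with $2^{(2+\beta)i}q$ in place of $q$. This forces their defects to be at most $\eta_i$, and hence forces $x\in\Pi$. The number of cuts is $O(b2^{-i}(i+\log q)^2)$. Summing over $i$ finishes the proof. ∎

**Corollary A.5.** *Let $D$ be as in Lemma A.4, $b\ge1$ and $q\ge2$.*

1. *$O(b)$ cuts force $\mathbb ED(x)=O(b^{-1-\beta})$.*
2. *If the ladder has at most $b$ possible values, $O(b\log^2q)$ cuts force $\mathbb ED(x)=O(b^{-1-\beta}/q)$.*

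*Proof.* By Lemma A.4, it is enough also to force $D\le\eta$ for every possible ladder. For part 1, take $q=2$ and use Dudley's theorem and (3) with $h=\eta$. For part 2, use Lemma A.3. ∎

## B PROOFS

### B.1 Proof of Lemma 3.1

Let $\hat\rho$ be the empirical distribution of $S$ independent initial states $s_1,\dots,s_S$. The tuple $(z_{s_i}(\theta))_{i\le S}$ is determined by the signs of at most $S(3/\xi)^{2d}$ linear forms in $\theta$. It therefore takes $(S/\xi)^{O(1)}$ values. Symmetrization and the finite-class Rademacher bound, applied to each coordinate, give
$$\mathbb E\sup_\theta\big\|\mathbb E_\rho z_s(\theta)-\mathbb E_{\hat\rho}z_s(\theta)\big\|_2=O\big(\sqrt{\log(S/\xi)/S}\big).$$
Some sample of size $O(\xi^{-3})$ thus makes the supremum at most $\xi$. Since $\|\theta\|_2\le1$,
$$\mathrm{SubOpt}_\theta(\pi_{\bar\theta})\le\xi+\theta^\top\mathbb E_\rho\big[z_s(\theta)-z_s(\bar\theta)\big]\le3\xi+\mathrm{Reg}_{\bar\theta}(\theta).\qquad∎$$

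### B.2 Proof of Lemma 3.2

Initially $\ln|V|\le d\ln(2|\mathcal W|+1)$, and the representative of $\theta^\star$ is never deleted.

A failure at the first query deletes all points in a closed halfspace containing $\bar\theta$. It lowers $\ln|V|$ by at least $1/d$.

Consider a failure at query $j\ge2$. Let $a_i$ count the parameters present just before query $i$ that would answer $-1$. The greedy rule gives $a_1\ge\dots\ge a_j$, and the counted sets are disjoint. The $a_j$ survivors are therefore at most a $1/j$ fraction of the parameters present at the start of the round. So $j$ queries lower $\ln|V|$ by at least $\ln j$. Finally, $j/\ln j\le k/\ln k$ for integers $2\le j\le k$ when $k\ge4$. ∎

### B.3 Proof of Theorem 3.3

Let
$$C=\{\theta\in\Theta_0:\theta^\top w\ge0\text{ for all }w\in\mathcal W\text{ with }\bar\theta^\top w\ge0\}.$$
This polytope contains $\bar\theta$, and $\mathrm{Reg}_{\bar\theta}=0$ on it. The two returns in any query from $\mathcal W$ are ordered in one direction throughout $C$.

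*From cuts to queries.* Take any affine inequality valid on $C$. Its violators in $\Theta_0$ form a convex set disjoint from $C$. By Helly's theorem in dimension $d-1$, at most $d$ of the queries defining $C$ imply the inequality on $\Theta_0$. It therefore suffices to force the regret bound with $O(n)$ arbitrary cuts.

Use $O(1)$ cuts to confine $\theta$ to the affine hull of $C$, and put $m=\dim C$. If $m\le1$, at most two more cuts force $\theta\in C$. Otherwise, John's theorem provides affine coordinates on this hull with $\mathbb B\subseteq C\subseteq m\mathbb B$. Note that $\beta=2/(m-1)\ge2/(d-2)$.

*Same-start model.* For each $s$, the functions $\frac12\theta^\top(z-z_s(\bar\theta))$, $z\in Z_s$, form a ladder. For $s\sim\hat\rho$ we have $\mathrm{Reg}_{\bar\theta}=2\mathbb ED$. Apply Corollary A.5(1) with $b=n$.

*Cross-start model.* Now the functions $f=(1+\theta^\top z)/3$, over all trajectories in the pool, are totally ordered on $C$. Their values at the coordinate origin lie in $[0,\frac23]$. Two with the same value there coincide, because their difference has one sign on $\mathbb B$ and vanishes at its center.

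Index these functions by $u=f(0)$. Interpolate linearly between consecutive indices, and extend beyond the extreme indices by adding constants. This produces a family $(f_u)_{u\in[0,1]}$ that is nondecreasing in $u$ on $C$ and has $f_u(0)=u$. For $a\le a'$, define the nonnegative function
$$G(a,a')=\max_{a\le u\le a'}(f_u-f_{a'}).$$
For $a\le a'\le a''$ we have $G(a,a'')\le G(a,a')+G(a',a'')$. If $a'-a\le2^{-j}$, then $2^jG(a,a')$ is the defect of a ladder, since only endpoints and breakpoints matter in the maximum.

Let $u_s$ be the index of $z_s(\bar\theta)$, and let $L=\lceil\log_2n\rceil$. Put $a_j=2^{-j}\lfloor2^ju_s\rfloor$ for $0\le j\le L$, and $a_{L+1}=u_s$. Then $a_0=0$ and $0\le a_{j+1}-a_j\le2^{-j}$. Hence
$$\mathrm{Reg}_{\bar\theta}\le3\,\mathbb E_{\hat\rho}G(0,u_s)\le3\sum_{j=0}^L\mathbb E_{\hat\rho}G(a_j,a_{j+1}).$$

For $j=L$, Corollary A.5(1) forces the term to be $O(2^{-L}n^{-1-\beta})=O(n^{-2-\beta})$ with $O(n)$ cuts.

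For $j<L$, the ladder is determined by $a_{j+1}$, so it has at most $b=2^{j+1}$ values. Apply Corollary A.5(2) with $q=2^{(3+\beta)(L-j)}$. Using $O(2^j(L-j)^2)$ cuts, it forces the term to be
$$O\big(2^{-j(2+\beta)}/q\big)=O\big(n^{-2-\beta}\,2^{-(L-j)}\big).$$
Summing over $j$ gives $O(n)$ cuts and regret $O(n^{-2-\beta})$. ∎

### B.4 Proof of Theorem 3.4

With $\xi=n^{-4}$ we have $|\mathcal W|=n^{O(1)}$. By Lemma 3.2, the failed rounds use $O(n/\log n)\cdot O(\log n)=O(n)$ queries. Some round therefore succeeds, at a further cost of $O(n)$. Every parameter in the final ambiguity set satisfies that round's certificate. The bound follows from Theorem 3.3 and Lemma 3.1, since $\kappa+2/(d-2)\le4$. ∎

### B.5 Proof of Theorem 3.5

All constants in this proof are absolute. Let $A$ initially be a $\xi$-net of the feasible feature vectors, with $|A|\le(3/\xi)^d$, and fix $\mathcal W=A-A$.

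In each round, sort the current set $A$ as $z_1,z_2,\ldots$ by decreasing $\bar\theta^\top z$. Apply Lemma A.1 with $E=\operatorname{conv}(A-A)+\xi\mathbb B$ and $\sigma=1/(12d)$. Use the certificate $\Gamma=\{y_{j-1}-y_j\}_j$, which has size $O(d\log d)$.

After a success, call $z\in A$ a *challenger* if some $\theta\in\Theta_0$ satisfying $\Gamma$ has $\theta^\top(z-z_1)>\xi$. If there is none, return the trajectory $z_1$. Otherwise, discard all points after the last challenger $z^\dagger$. Either operation loses at most $\xi$ of the best true return in $A$, because $\theta^\star$ satisfies $\Gamma$.

We show that discarding halves $|E|$. Let $\theta$ witness that $z^\dagger$ is a challenger. Put $g(z)=\theta^\top(z_1-z)$ and $\omega=\max_{e\in E}\theta^\top e$. By (2),
$$\tfrac12g(y_j)-\sigma\omega\le g(z)\le\tfrac32g(y_j)+\sigma\omega.$$
At $z^\dagger$ this gives $\xi<\sigma\omega$ and $g(y_j)<2\sigma\omega$. As $g(y_j)$ is nonnegative and nondecreasing in $j$, all retained points have $g\in[-\sigma\omega,4\sigma\omega]$. The new body thus lies in $E\cap\{e:|\theta^\top e|\le6\sigma\omega\}$. By the slab bound, its volume is at most $6d\sigma|E|=|E|/2$.

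Since $\xi\mathbb B\subseteq E\subseteq3\mathbb B$, there are at most $1+d\log_2(3/\xi)$ successes. They use $O(d^2\log d\,\log(1/\xi))$ queries. By Lemma 3.2, the failures use $O(d^3\log(1/\xi))$. The total error is at most $(2+d\log_2(3/\xi))\xi$. This is at most $\varepsilon$ when $\xi$ is a small constant multiple of $(\varepsilon/d)^2$. ∎

### B.6 Proof of Theorem 4.1

Put $n=2N+2$ and $\theta^\star=\theta(x_I)$, with $I$ uniform on $\{1,\dots,n\}$. By (1), action 1 is optimal in state $I$ and action 0 is optimal elsewhere. Taking the wrong action in a state $i\le n$ adds at least $\Delta=p_n^\kappa r_n^2/(5d)$ to the suboptimality.

In the cross-start model, the returns in state $i$, multiplied by $5d$, lie in $[o_i-2p_i,o_i+p_i]$. These intervals are disjoint, so comparisons between different states do not depend on $I$. In either model, comparing the two actions of state $i$ reveals only whether $I=i$.

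Fix the method's random seed, and run it with every such comparison answered in favor of action 0. Let $\mathcal U\subseteq\{1,\dots,n\}$ be the states whose two actions it never compares. Then $|\mathcal U|\ge N+2$, and this is the actual run whenever $I\in\mathcal U$.

Suppose the returned policy takes action 1 in state $i$ with probability $a_i$. Then
$$\sum_{I\in\mathcal U}\mathrm{SubOpt}_{\theta(x_I)}(\hat\pi)\ge\Delta\sum_{I\in\mathcal U}\Big(1-a_I+\sum_{i\in\mathcal U\setminus\{I\}}a_i\Big)\ge\Delta|\mathcal U|,$$
where the last step uses $|\mathcal U|\ge2$. Dividing by $n$ and averaging over the seed gives expected suboptimality at least $\Delta/2$, which is the stated bound. ∎
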